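# Communication and memory lower bounds for the maximum saving partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hassin and Monnot gave a $\frac12$-approximation for the MAXIMUM SAVING PARTITION PROBLEM under five cost functions. For the function **Max** they obtained $\min\{\frac23,\frac1{1+\alpha}\}$ when successive weights have ratio at most $\alpha$. We show that all three constants are exact thresholds for randomized algorithms with unlimited time but restricted access to the input. For **Max**, an algorithm that handles one weight level at a time must pass $n^{2-o(1)}$ bits between levels to beat $\frac1{1+\alpha}$, while $O(n\log n)$ bits attain this ratio. For unit weights, a streaming algorithm with a constant number of passes needs $n^{2-o(1)}$ bits to beat $\frac12$ and $\Omega(n^2)$ bits to beat $\frac23$, while $o(n^2)$ bits suffice for every ratio below $\frac23$. For **Mean** with two weights, beating $\frac12$ in this model already takes $\Omega(n^2)$ bits.

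*Keywords:* Partitioning; Color saving; Lower bounds; Communication complexity; Streaming algorithms

## 1. Introduction

Suppose that a set $V$ of $n$ jobs, or *items*, with positive weights $w(v)$ must be divided among machines. A graph $H$ on $V$ records the compatible pairs, and the *class* of items given to one machine must be a clique of $H$. A class $S$ costs $f(S)$, and so it *saves* $\sum_{v\in S}w(v)-f(S)$ against running its items separately. We seek a partition of largest total saving. This is COLOR SAVING, the graph case of the MAXIMUM SAVING PARTITION PROBLEM of Hassin and Monnot [16].

Five functions $f$ are studied in [16]: the smallest weight (**Min**), the largest (**Max**), the average (**Mean**), and convex combinations of the largest weight with the second largest or with the smallest. A maximum weight matching is a $\frac12$-approximation for each of them. Call the weights *$\alpha$-separated* if their distinct values $w_1>w_2>\cdots$ satisfy $w_{i+1}\le\alpha w_i$. For **Max** and such weights, Algorithm 3 of [16] packs triples and then pairs, one weight level after another, and guarantees $\min\{\frac23,\frac1{1+\alpha}\}$.

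With unit weights the five functions coincide, and the ratios $\frac23$ [15], $\frac34$ [13], $\frac{289}{360}$ [10] and $\frac{193}{240}$ [4] are attainable in polynomial time. Hassin and Monnot asked how the results beyond $\frac23$ could be used to improve their algorithms. We show that for **Max** and $\alpha\ge\frac12$, no improvement can come from applying a better routine level by level, unless $n^{2-o(1)}$ bits are carried between levels. This holds even if the routine is exact and the levels are revisited any number of times.

We consider three kinds of algorithms. All know $V$ and the weights in advance, and have unlimited time and free random bits.

- A *level algorithm* is a communication protocol with one player for each weight value. A player sees the edges whose lighter end has that weight, including those whose two ends do. The players write on a common board, in any number of rounds, and finally write a partition. The *cost* is the largest number of bits written.
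- A *streaming algorithm* reads the edges of $H$, in an order fixed by an adversary, in $p$ passes. It keeps at most $s$ bits from one edge to the next. Its *cost* is $ps$.
- An *online algorithm* repeatedly selects an unseen item, learns its edges to the items already seen, and puts it permanently into an old or a new class. It chooses the order itself, so random order is a special case. A *batched* online algorithm may select, and then place together, any set of unseen items of equal weight.

Algorithm 3 of [16] is both a level algorithm of cost $O(n\log n)$ and a batched online algorithm.

We write $opt(U)$ for the largest saving on $U\subseteq V$, put $opt=opt(V)$, and write $apx$ for the saving of the output. An algorithm *beats* $\rho$ if there is an $\varepsilon>0$ such that, on every sufficiently large instance of the kind considered, it returns with probability at least $\varepsilon$ a feasible partition with $apx\ge(\rho+\varepsilon)opt$. Any constant expected ratio above $\rho$ implies this. Implicit constants may depend on $\varepsilon$ and $\alpha$.

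For **Max** with $\alpha$-separated weights and any number of levels, we prove that $\frac1{1+\alpha}$ is the best ratio of batched online algorithms. It is also the best ratio of level algorithms of cost $O(n^c)$, for any $1<c<2$. For unit weights, no online algorithm beats $\frac12$, and the cost of streaming has three regimes:

| Ratio $\rho$ | Cost of streaming, unit weights |
|---|---|
| $\rho\le\frac12$ | $O(n\log n)$ |
| $\frac12<\rho<\frac23$ | at least $n^2e^{-O(\sqrt{\log n})}$, but $o(n^2)$ |
| $\frac23<\rho\le1$ | $\Theta(n^2)$ |

For **Mean** with two weights, the cost is quadratic for every $\rho>\frac12$. The online bound contrasts with the case of triangle-free $H$. There the problem is online matching with general vertex arrivals, and randomization does beat $\frac12$ [12].

The closest earlier lower bounds concern clique and chromatic numbers in streams [3,8,9,14]. Our constructions adapt the reductions from set disjointness that Halldórsson et al. [14] and Braverman et al. [8] use to hide one clique. One clique of constant size hardly affects the saving, so we hide an almost perfect partition into cliques and allow few other triangles. For upper bounds, Assadi et al. [2] used the regularity lemma to approximate matchings in $o(n^2)$ space. We use the removal lemma in a similar spirit, together with the sample-and-solve method for matchings (see [1]).

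Section 2 gives the constructions, Sections 3–5 apply them, and Section 6 gives the subquadratic algorithm. Our lower bounds need no complexity assumption, but they do not exclude better polynomial algorithms with full access to $H$. We leave open the exact dependence on $\alpha$ for **Min**, and the best ratio of subquadratic streaming for **Max** with arbitrary weights.

## 2. Generic constructions

Fix $r\ge2$ and positive numbers $u_0,\dots,u_r$, and let $N\to\infty$. The items form *parts* $V_i=\{i\}\times\mathbb Z_N$, $0\le i\le r$, and the items of $V_i$ weigh $u_i$. Thus $n=(r+1)N$; other values of $n$ are reached by adding isolated items. No edge will lie inside a part, so a class saves at most $\Lambda=\sum_iu_i$. Let $\sigma>0$ be the saving of a class with one item from each part.

Choose $y_0,\dots,y_r\ge0$ such that a pair with items in $V_i$ and $V_j$, $i\ne j$, saves at most $y_i+y_j$. Put $\nu=\sum_iy_i$. If a feasible partition has $b$ classes of size at least three, then

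$$apx\le\nu N+b\Lambda. \tag{1}$$

The first lemma is the standard clique version of the construction of Behrend [7] and Ruzsa and Szemerédi [18].

**Lemma 1.** *There is a family $\mathcal L$ of sets, called lines, each with one item in every part, with the following properties. Every item lies on the same number $\Delta\ge Ne^{-O(\sqrt{\log N})}$ of lines. Two items lie on at most one line. Any three pairwise collinear items lie on a common line.*

**Proof.** Let $h=\lceil\sqrt{\log N}\rceil$ and $q=\lfloor N^{1/h}/r\rfloor$. Some sphere centered at the origin contains at least $q^h/(hq^2)\ge Ne^{-O(\sqrt{\log N})}$ vectors of $\{0,\dots,q-1\}^h$. Read in base $rq$, these vectors give a set $A$ of integers in $[0,N/r)$. The lines are

$$\{(i,x+id):0\le i\le r\},\qquad x\in\mathbb Z_N,\ d\in A.$$

Two items of a line, in parts $i<j$, determine $(j-i)d$ modulo $N$. Since $0\le(j-i)d<N$, they determine the line. Every item lies on $\Delta=|A|$ lines.

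For three pairwise collinear items in parts $i<j<k$, the slopes of the three lines satisfy

$$(j-i)d+(k-j)d'\equiv(k-i)d''\pmod N.$$

Both sides lie in $[0,N)$, so they are equal. No carries occur in base $rq$, so the equation also holds for the vectors. A point of a sphere is not a proper convex combination of two distinct points of it. Hence $d=d'=d''$, and the lines coincide. □

We use two known results.

**(P)** If every vertex of a $k$-uniform hypergraph, with $k$ fixed, has degree $(1+o(1))D$, and every two vertices lie in $o(D)$ edges, then some matching covers a $1-o(1)$ fraction of the vertices [17].

**(D)** Let a fixed number $t\ge2$ of players hold subsets of an $m$-set. They are promised that the subsets are either pairwise disjoint, or share one element and are otherwise pairwise disjoint. Deciding which is the case, with a common board, public random bits and error at most $\frac13$, takes $\Omega(m)$ bits [5].

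We need a search version of (D). An *$(m,\ell)$-system* consists of subsets $Z_1,\dots,Z_t$ of an $m$-set, one per player. Exactly $\ell$ elements, called *full*, belong to all the subsets, and every other element belongs to at most one. To *shuffle* a system is to apply a uniformly random permutation of the $m$-set.

**Lemma 2.** *Let $t\ge2$ be fixed, $1\le\ell\le m/2$ and $0<\beta\le1$. Suppose that a protocol writes at most $C$ bits, ending with an explicit list of elements. If, on the shuffle of every $(m,\ell)$-system, the expected number of distinct full elements listed is at least $\beta\ell$, then $C=\Omega(\beta m)$.*

**Proof.** Take an instance of (D) on $m-\ell+1$ elements. The players add the same $\ell-1$ dummy elements to all their sets, shuffle with public random bits, and run the protocol for at most $C$ bits. With at most $tC$ more bits they test whether a listed element that is not a dummy belongs to all the sets.

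For disjoint inputs the answer is always no. Otherwise they have shuffled an $(m,\ell)$-system. Permuting its full elements does not change its sets. Hence, given the shuffled sets, the image of the true common element is uniform among the $\ell$ full elements, and it is listed with probability at least $\beta$. So $\lceil2/\beta\rceil$ independent repetitions solve the instance with error at most $e^{-2}$, using $O(C/\beta)$ bits. □

**Lemma 3.** *Let player $j$, for $1\le j\le r$, see the edges between $V_j$ and $V_0\cup\dots\cup V_{j-1}$. Every protocol that beats $\nu/\sigma$ writes at least $n^2e^{-O(\sqrt{\log n})}$ bits.*

**Proof.** Let $D=\lceil\log^2N\rceil$, and let $Z_1,\dots,Z_r\subseteq\mathcal L$ be the shuffle of any $(\Delta N,DN)$-system. For each line in $Z_j$, player $j$ joins its item in $V_j$ to its items in $V_0,\dots,V_{j-1}$. This defines $H$.

Every full line is a clique. Conversely, a triangle with items in parts $i<j<k$ lies on a line by Lemma 1. This line belongs to both $Z_j$ and $Z_k$, so it is full. Therefore every class of size at least three lies on a full line.

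The number of full lines through an item is hypergeometric with mean $D$. By the Chernoff bound and a union bound, all these numbers are $(1+o(1))D$ with probability $1-o(1)$. Then (P) gives $(1-o(1))N$ disjoint full lines, so

$$opt\ge(1-o(1))\sigma N. \tag{2}$$

With probability at least $\varepsilon-o(1)$, the output is thus feasible and saves at least $(\nu+\varepsilon\sigma-o(1))N$. By (1), it has $\Omega(N)$ classes of size at least three. A line contains at most $r+1$ classes, so these classes lie on $\Omega(N)$ distinct full lines, which can be listed with $O(n\log n)$ further bits. If the protocol writes $C$ bits, Lemma 2 with $\beta=\Omega(1/D)$ gives $C+O(n\log n)=\Omega(\Delta N/D)$. □

**Lemma 4.** *No online algorithm beats $\nu/\sigma$, even if in each step it may select any set of unseen items from one part.*

**Proof.** Let $\theta=1/\log N$. For every line $L$ and every $v\in L$, mark $v$ on $L$ independently with probability $\theta$. Join two items if both are marked on a common line. The number of completely marked lines through an item is binomial with mean $\theta^{r+1}\Delta=N^{1-o(1)}$. As before, (2) holds with probability $1-o(1)$.

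Reveal all the marks of an item when it is selected. This determines everything the algorithm sees, and the marks of unseen items remain independent of the past. Stop the algorithm if it forms an infeasible class, since it has then failed.

A step adds at most one item to a feasible class. So a class that reaches size three had size exactly two after some earlier step. At the first such moment, its two items determine a line $L$. By Lemma 1, the class can grow only if some still unseen item of $L$ is marked on $L$. This has conditional probability at most $r\theta$.

At most $n/2$ classes ever reach size two, so $\mathbb E[b]\le r\theta n/2=o(N)$. By Markov's inequality and (1), with probability $1-o(1)$ the algorithm fails or has $apx\le(\nu+o(1))N$. Together with (2), this proves the claim. □

A second construction gives quadratic bounds. It extends the usual reduction for detecting a triangle [6]. Split $\{0,\dots,r\}$ into nonempty *sides* $I$ and $J$. For distinct $i,i'$ on the same side, join $(i,x)$ to $(i',x)$ for every $x$. These edges are known to everyone. For each $(i,j)\in I\times J$, a player holds a set $Z_{ij}\subseteq\mathbb Z_N^2$ of *cells*, and $(i,x)$ is joined to $(j,x')$ exactly when $(x,x')\in Z_{ij}$. Call a class *mixed* if it meets both sides and has at least three items.

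**Lemma 5.** *Suppose that in every feasible partition of such a graph, the classes that are not mixed save at most $\mu N$ in total. Then every protocol that beats $\mu/\sigma$ writes $\Omega(n^2)$ bits.*

**Proof.** There are $|I||J|\ge2$ players. Choose a constant $\eta>0$ with $(\mu+\varepsilon\sigma)(1-\eta)>\mu$, and put $D=\lceil2/\eta^2\rceil$. Let the sets $Z_{ij}$ be the shuffle of any $(N^2,DN)$-system.

The items of a mixed class have one common index $x$ on side $I$ and one common index $x'$ on side $J$. The class uses edges of at least two players, so the cell $(x,x')$ is full.

Fix sets of at least $\eta N$ rows and at least $\eta N$ columns. They span no full cell with probability at most $(1-\eta^2)^{DN}\le e^{-2N}$. There are at most $4^N$ choices, so with probability $1-o(1)$ every choice spans a full cell. A maximal set of full cells in distinct rows and columns then has at least $(1-\eta)N$ members. These give disjoint cliques meeting all the parts, so $opt\ge(1-\eta)\sigma N$.

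By the choice of $\eta$, with probability at least $\varepsilon-o(1)$ the output is feasible and has $\Omega(N)$ mixed classes. At most $r+1$ of them determine the same cell. List these cells with $O(n\log n)$ bits, and apply Lemma 2 with $\beta=\Omega(1)$. □

Lemmas 3 and 5 also bound the cost of streaming. Order the edges by player, and let each player write the memory state after reading its share in each pass. This gives a protocol with $O(ps+n\log n)$ bits.

## 3. Max criterion: tight bounds

**Theorem 6.** *Let $0<\alpha<1$, and consider **Max** with $\alpha$-separated weights and any number of levels. Every level or streaming algorithm that beats $\frac1{1+\alpha}$ has cost at least $n^2e^{-O(\sqrt{\log n})}$. No batched online algorithm beats $\frac1{1+\alpha}$.*

**Proof.** Take $r$ odd and $u_j=\alpha^j$. A pair with items in parts $i<j$ saves $u_j$. Define the nonincreasing sequence

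$$y_{2k}=y_{2k+1}=\tfrac12u_{2k+1},\qquad 0\le k\le\tfrac{r-1}2.$$

Let $i<j$. If $j$ is odd, then $y_i+y_j\ge2y_j=u_j$. If $j$ is even, then

$$y_i+y_j\ge\tfrac12(u_{j-1}+u_{j+1})\ge u_j$$

by the convexity of $(u_j)$. Thus (1) applies, and

$$\frac\nu\sigma=\frac{u_1+u_3+\dots+u_r}{u_1+u_2+\dots+u_r}. \tag{3}$$

As $r\to\infty$, this tends to $\frac{1-\alpha}{1-\alpha^2}=\frac1{1+\alpha}$. So an algorithm that beats $\frac1{1+\alpha}$ beats $\nu/\sigma$ for some fixed $r$. The weight levels are the parts, in decreasing order, and the player of $V_0$ sees no edges. Lemmas 3 and 4 complete the proof. □

For $\alpha\ge\frac12$, the polynomial Algorithm 3 of [16] matches this bound. To match it for every $\alpha$, we put an exact single-weight routine into that algorithm and follow the analysis in [16].

Algorithm **exact levels**:

1. For each weight value $w_i$, in decreasing order, partition the unpacked items of weight at least $w_i$ into the fewest cliques. Pack the cliques of size at least two as classes.
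2. Leave the remaining items as singletons.

**Theorem 7.** *Algorithm **exact levels**, which need not run in polynomial time, is a batched online algorithm and a level algorithm of cost $O(n\log n)$. For **Max** with $\alpha$-separated weights it has $opt\le(1+\alpha)apx$.*

**Proof.** By minimality, the items left over from a stage are pairwise incompatible. Stage $i$ therefore needs only the edges whose lighter end weighs $w_i$. Each class it packs has at most one heavier item, which until then was a singleton. Every item is written on the board once. This proves the first assertion.

Let $R_i$ be the set of all items unpacked before stage $i$, and let $l_i=\sum(|S|-1)$ over the classes $S$ packed in that stage. The stage saves $l_iw_i$ and packs at most $2l_i$ items. An optimal partition of $R_i$ saves $\int_0^\infty s(z)\,dz$, where

$$s(z)=\sum_{\text{classes }S}\max\{0,\ |\{v\in S:w(v)\ge z\}|-1\}.$$

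Set $w_{i+1}=0$ at the last stage. We have $s(z)=0$ for $z>w_i$, and $s(z)\le l_i$ for $w_{i+1}<z\le w_i$. For $z\le w_{i+1}$, deleting the packed items lowers $s(z)$ by at most $2l_i$. Hence

$$opt(R_i)-opt(R_{i+1})\le l_i(w_i-w_{i+1})+2l_iw_{i+1}\le(1+\alpha)l_iw_i.$$

The items left at the end span no edge, so summing over $i$ gives the result. □

**Remark 8.** For weights in $\{1,\dots,B\}$, Algorithm 3 of [16] guarantees $\frac B{2B-1}$. Let $B\ge4$ be even, and use the convex sequence $u_j=B-j$ with $r=B-1$. Then (3) equals $\frac B{2B-2}$, so the conclusions of Theorem 6 hold for these weights with $\frac B{2B-2}$ in place of $\frac1{1+\alpha}$.

**Remark 9.** For **Min**, Algorithm 2 of [16] is a level algorithm if each edge is given to the player of its *heavier* end. In that model take $u_j=\alpha^{r-j}$, $y_j=\frac12$ and $r=\lceil(1-\alpha)^{-1/2}\rceil$. Lemma 3 applies with

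$$\frac\nu\sigma=\frac{r+1}{2(1+\alpha+\dots+\alpha^{r-1})}=\frac12+O(\sqrt{1-\alpha})\qquad(\alpha\to1).$$

This meets the guarantee of [16] only in the limit.

## 4. Mean criterion: hardness results

For **Mean**, the barrier stays at $\frac12$ however well the weights are separated, and the cost of passing it is quadratic.

**Theorem 10.** *Let $0<\alpha<1$. Every level or streaming algorithm that beats $\frac12$ for **Mean** with $\alpha$-separated weights has cost $\Omega(n^2)$. For streaming algorithms this holds even with only two distinct weights.*

**Proof.** Apply Lemma 5 with $I=\{0\}$, $u_0=1$ and $u_j=\alpha^j/r^2$ for $1\le j\le r$. Apart from the edges known to everyone, the player of weight $u_j$ sees only $Z_{0j}$.

A class that contains an item of $V_0$ and is not mixed is either a singleton or a pair that saves $(1+u_j)/2$. A class that avoids $V_0$ saves at most its own weight. Since $u_1+\dots+u_r\le1/r$, we may take $\mu=\frac12+\frac1r$. Also $\sigma\ge\frac r{r+1}$, so $\mu/\sigma\le\frac12+O(1/r)$, and it remains to take $r$ large.

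For the last assertion, use $u_j=\alpha/r^2$ for all $j\ge1$. □

The constant is sharp for streaming. For polynomially bounded integer weights, the algorithm of [1] finds with high probability a $(1-\varepsilon)$-approximate maximum weight matching at cost $O(n\log^3n)$. By Theorem 1 of [16], such a matching is a $\frac{1-\varepsilon}2$-approximation for **Mean**.

## 5. Single weight: hardness results

From now on all weights are 1, so a class $S$ saves $|S|-1$ under each of the five functions. Deleting an item lowers the saving of a partition by at most 1. Hence a maximal matching $M$ has $opt\le2|M|$. Such a matching can be built online, or in one pass with $O(n\log n)$ bits. Storing all of $H$ gives an optimal solution at cost $O(n^2)$.

**Theorem 11.** *For unit weights:*

(a) *No online algorithm beats $\frac12$.*

(b) *Every streaming algorithm that beats $\frac12$ has cost at least $n^2e^{-O(\sqrt{\log n})}$.*

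(c) *Every streaming algorithm that beats $\frac23$ has cost $\Omega(n^2)$.*

**Proof.** With $y_j=\frac12$ we have $\nu/\sigma=\frac{r+1}{2r}$. For large $r$, Lemma 4 gives (a) and Lemma 3 gives (b).

For (c), use Lemma 5 with $I=\{0,1\}$ and $J=\{2,3\}$. A class that is not mixed has at most two items, so we may take $\mu=2$, while $\sigma=3$. □

## 6. Single weight: approximation results

We now show that the bound in Theorem 11(b) cannot be raised to $\Omega(n^2)$, and that $\frac23$ in Theorem 11(c) cannot be lowered.

Hassin and Lahav [15] pack triangles until none remains, and then take a maximum matching. We cannot afford to look for the last triangle. It turns out to be enough to destroy every $K_5$, together with the triangles in the small components of a Tutte–Berge decomposition.

We use the removal lemma in the following form [11, Theorem 1.5].

**(R)** For every $\gamma>0$ there are $\delta>0$ and $K$ with the following property. If a graph on $n$ vertices has fewer than $\delta n^3$ triangles, then its vertices can be mapped to those of a triangle-free simple graph $F$ on at most $K$ vertices, so that all but at most $\gamma n^2$ edges go to edges of $F$.

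By adding isolated vertices, (R) also applies to graphs on fewer than $n$ vertices. Given a map $\varphi$ from $U\subseteq V$ to such an $F$, call an edge of $H[U]$ *exceptional* if it does not go to an edge of $F$. Every triangle of $H[U]$ has an exceptional edge.

The Tutte–Berge formula says that a graph $G$ with a maximum matching $M$ has a vertex set $S$ such that

$$|M|=|S|+\sum_C\lfloor|C|/2\rfloor, \tag{4}$$

where $C$ ranges over the components of $G-S$.

Fix an integer $T\ge3$ and a small $\gamma>0$, and put $\theta=n^{-1/4}$. Below, $W$ is the current set of unpacked items, initially $V$.

Algorithm **sparse packing**:

1. In one pass, store each edge independently with probability $\theta$, obtaining a graph $R$. Pack a maximal family of disjoint triangles of $R$.
2. Among the maps $\varphi$ from $W$ to triangle-free graphs $F$ on at most $K$ vertices, choose one with the fewest exceptional edges in $R$. In one pass, store the set $X$ of all its exceptional edges.
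3. In one pass, whenever an edge $uv$ arrives with $u,v\in W$, and $uz,vz\in X$ for some $z\in W$, pack one such triangle $\{u,v,z\}$.
4. Keep $W$ fixed, and put $Q_1=R[W]$. For $k=1$ to $T$ do:

   4.1. Find a maximal family $\mathcal T_k$ of disjoint triangles of $Q_k$, and let $U_k$ be the rest of $W$.

   4.2. Find a maximum matching $M_k$ of $Q_k[U_k]$ and a set $S_k$ as in (4). Call a component of $Q_k[U_k\setminus S_k]$ *small* if it has at most $T$ items.

   4.3. In one pass, collect the set $Y_k$ of edges of $H[U_k\setminus S_k]$ that are not in $Q_k$, and that either join different components or lie in a small one. Put $Q_{k+1}=Q_k\cup Y_k$.
5. Pack $\mathcal T_k$ and $M_k$ for the $k$ that maximizes $2|\mathcal T_k|+|M_k|$. Leave the other items as singletons.

**Theorem 12.** *For unit weights and every fixed $T\ge3$, there is a streaming algorithm, with no bound on its running time, that uses $T+3$ passes and $o(n^2)$ bits and, with probability $1-o(1)$, returns a feasible partition with*

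$$apx\ge\Big(\frac23-\frac2{T+1}\Big)opt.$$

**Proof.** *The sample.* We claim that $R$ has the following two properties with probability $1-o(1)$.

(i) For every $U\subseteq V$ such that $H[U]$ has at least $\delta n^3$ triangles, $R[U]$ has a triangle.

(ii) The inequality $\big||Y\cap R|-\theta|Y|\big|\le\gamma\theta n^2$ holds whenever $Y$ is the set of exceptional edges of some $(U,\varphi,F)$, or the set of edges of $H$ between different blocks of some partition of a subset of $V$.

In (i), a greedy choice gives at least $\delta n^2/3$ edge-disjoint triangles of $H[U]$. None of them lies in $R$ with probability at most $\exp(-\theta^3\delta n^2/3)=\exp(-\delta n^{5/4}/3)$, and there are $2^n$ sets $U$. In (ii), there are $n^{O(n)}$ sets $Y$. By Hoeffding's inequality, each fails with probability at most $2\exp(-2\gamma^2n^{3/2})$. This proves the claim, and we now assume (i) and (ii).

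*Memory.* Property (ii), applied to the partition of $V$ into singletons, shows that $R$ has $o(n^2)$ edges. After Step 1, $H[W]$ has fewer than $\delta n^3$ triangles by (i). By (R), some map has at most $\gamma n^2$ exceptional edges, and by (ii) at most $2\gamma\theta n^2$ of them are in $R$. Applying (ii) to the chosen map gives $|X|\le3\gamma n^2$.

In Step 4.3, no edge between different components is in $R$, so there are at most $\gamma n^2$ such edges by (ii). Small components contain at most $Tn$ edges. For large $n$, at most $\lambda n^2$ edges are therefore stored in total, where $\lambda=(T+4)\gamma$. The algorithm stops if this limit is exceeded.

At any time it holds a constant number of edge sets and $O(n\log n)$ further bits. A set of at most $\lambda n^2$ edges can be encoded in $O(\lambda\log(1/\lambda)\,n^2)$ bits. This holds for every fixed small $\gamma$, so letting $\gamma$ tend to zero sufficiently slowly gives $o(n^2)$ bits and failure probability $o(1)$.

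*After Step 3, $H[W]$ has no $K_5$.* No triangle of $H[W]$ has two edges in $X$, since otherwise the ends of its third edge would have been packed when that edge arrived. In a $K_5$ of $H[W]$, the edges of $X$ would thus form a matching, which has at most two edges. Deleting one end of each would leave a triangle with no exceptional edge, a contradiction.

*The ratio.* Let $P$ be an optimal partition of $H[W]$ after Step 3. Its classes have size at most four. Since $\binom c2\le2(c-1)$ for $1\le c\le4$, at most $2\,opt(W)$ edges lie inside its classes. The sets $Y_1,\dots,Y_T$ are disjoint, so some $Y_k$ contains at most $2\,opt(W)/T$ of these edges.

Delete from $P$ one end of each such edge of $Y_k$, all items of $\mathcal T_k$, and all items of $S_k$. The saving drops by at most

$$\frac2T\,opt(W)+3|\mathcal T_k|+|S_k|.$$

By the definition of $Y_k$, every remaining class lies in one component $C$ of $Q_k[U_k\setminus S_k]$. If $C$ is small, its classes are cliques of the triangle-free graph $Q_k[U_k]$, and they save at most $\lfloor|C|/2\rfloor$. Otherwise $|C|\ge T+1$, and its classes save at most

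$$\frac34|C|\le\frac32\Big(1+\frac1T\Big)\Big\lfloor\frac{|C|}2\Big\rfloor.$$

Summing over the components and using (4), we obtain

$$\Big(1-\frac2T\Big)opt(W)\le\frac32\Big(1+\frac1T\Big)\big(2|\mathcal T_k|+|M_k|\big).$$

Step 5 therefore saves at least $\frac23\cdot\frac{T-2}{T+1}\,opt(W)=\big(\frac23-\frac2{T+1}\big)opt(W)$.

Finally, suppose that Steps 1 and 3 pack $a$ triangles. They save $2a$, while $opt\le3a+opt(W)$. Adding the two savings proves the theorem. □
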